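# Dynamic $k$-Median with Ratio $8+\varepsilon$, Constant Recourse, and Worst-Case Update Time $\widetilde O(k)$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider metric $k$-median under adaptive insertions and deletions of clients with arbitrary positive weights. For every fixed $\varepsilon>0$, we maintain an $(8+\varepsilon)$-approximation, with centers at current client locations, in $\widetilde O(k)$ worst-case update time and with $O(1)$ worst-case recourse. The ratio is $4+\varepsilon$ if centers may remain at vacated locations. No bound depends on the aspect ratio $\Delta$ or on the weights. The time bound hides a logarithm of the size of the metric space; without any bound on that size, we obtain ratio $28+\varepsilon$. The previous worst-case result has unit weights, recourse $O(\log^3\Delta)$, and a proved ratio in the millions.

# Part I. Overview and Main Results

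## 1 Introduction

Metric $k$-median asks for at most $k$ centers that minimize the total distance from the clients to their nearest centers. A fully dynamic algorithm keeps such a solution while clients arrive and leave. It is judged by its approximation ratio, its update time, and its recourse, which counts the centers added or removed in one update.

Recent work has brought the last two measures close to optimal. Bhattacharya, Costa and Farokhnejad [BCF25] obtained $\widetilde O(k)$ time and polylogarithmic recourse, both amortized. Fan [Fan26] obtained such bounds in the worst case. These algorithms give up a great deal of accuracy: the constants in the proof of [Fan26] multiply to more than $8\cdot10^6$. We show that a single-digit ratio is compatible with $\widetilde O(k)$ worst-case time, even when the worst-case recourse is constant.

### 1.1 Model and Main Results

Let $(X,d)$ be a fixed metric space with constant-time distance queries. An update inserts or deletes one client, which has a location in $X$ and a positive real weight. For a client set $P$, put
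$$\Phi_P(S)=\sum_{x\in P}w(x)\,d(x,S),\qquad F_j(P)=\min_{S\subseteq X,\ |S|\le j}\Phi_P(S).$$
As in [Fan26], we use the randomized real RAM and assume that these minima are attained. A center set is *proper* if it consists of current client locations. Our benchmark $F_k$ is at most the proper optimum used in [Fan26], so our ratios also hold against that optimum.

There are $n_0$ initial clients and at most $T$ updates, and we put $N=n_0+T$. Each update may depend on all earlier outputs. The notation $\widetilde O$ hides a factor $\exp(\varepsilon^{-O(1)})$ and factors polylogarithmic in $N$, $k$, $1/\delta$ and, where it is given, $U$.

**Theorem 1.1.** *Let $\varepsilon,\delta\in(0,1/2)$. In each of the following settings, a randomized algorithm maintains a set $S_t$ of at most $k$ centers such that, with probability at least $1-\delta$, we have $\Phi_{P_t}(S_t)\le\varrho\,F_k(P_t)$ after every update $t$.*

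* *(a) Given a bound $U\ge|X|$, the centers are proper and $\varrho=8+\varepsilon$.*
* *(b) Given a bound $U\ge|X|$, the centers are current or former client locations and $\varrho=4+\varepsilon$.*
* *(c) For arbitrary, possibly infinite $X$, the centers are proper and $\varrho=28+\varepsilon$.*

*On every execution, initialization takes $\widetilde O(k(n_0+k))$ time, and each update takes $\widetilde O(k)$ time and changes $\varepsilon^{-O(1)}$ centers. Against an oblivious adversary, (a) and (b) hold for arbitrary $X$ without $U$.*

Part (c) needs no assumption beyond those of [Fan26]. The additional assumption in (a) and (b) says that locations have names of $\lceil\log_2U\rceil$ bits. The space is never enumerated. For insertion-only sequences, the centers in (b) are proper. Allowing arbitrary client weights removes a restriction discussed at the end of [Fan26].

| Reference | Ratio | Update time | Recourse | Resource bounds |
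|---|---|---|---|---|
| [BCGLP24] | $O(1/\varepsilon)$ | $\widetilde O(k^{1+\varepsilon})$ | $\widetilde O(k^\varepsilon)$ | Amortized |
| [BCF25] | $O(1)$ | $\widetilde O(k)$ | $O(\log^2\Delta)$ | Amortized |
| [Fan26] | $O(1)$ | $\widetilde O(k)$ | $O(\log^3\Delta)$ | Worst case |
| Theorem 1.1(c) | $28+\varepsilon$ | $\widetilde O(k)$ | $O(1)$ | Worst case |
| Theorem 1.1(a) | $8+\varepsilon$ | $\widetilde O(k)$ | $O(1)$ | Worst case |

*Table 1. Guarantees with proper centers, for fixed $\varepsilon$. The first three time bounds hide factors of $\log\Delta$.*

### 1.2 Main Technical Ingredients

**Finding a multi-center move quickly.** Good local search ratios require moves that replace one center by several. If the new centers are sampled independently, the chance of finding a given tuple can be $k^{-\Omega(1/\varepsilon)}$. We sample them in a correlated way. We first choose a cell, then clients of that cell, and then clients who would profit from those clients being opened. One such trial finds a good move with probability depending only on $\varepsilon$ (Lemma 5.1).

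**Repairing centers without certificates.** A center whose cell is concentrated around it is automatically well placed at the largest scales of that cell. Few centers fail to be concentrated. This gives constant recourse per update and loses only a factor $1+O(\varepsilon)$ (Lemma 4.4).

**An accurate summary that changes slowly.** We cut the layers of a successive-sampling structure into blocks of small movement cost, and represent each block by an unbiased two-point token. Fading from one summary to the next preserves all costs within $1\pm O(\varepsilon)$, using constantly many edits per update (Lemma 7.2).

**Organization.** Section 2 outlines five steps. Part II proves them in order and obtains (a) and (b). Part III treats arbitrary metric spaces.

### 1.3 Relation to Earlier Work

The star decomposition in our local search analysis comes from Arya et al. [AGK+04] and Gupta and Tangwongsan [GT08]. Sampling candidates in proportion to cost is used for augmentation in [ADK09], for single swaps in [LS19], and for multi-swaps, with independent samples, in [BCLP23b]. Static polynomial-time algorithms reach smaller ratios than ours. These include $2+\varepsilon$ in [CGLSS25], which also samples the few clusters that a given solution serves badly, and $1+2/e+\varepsilon$ in a recent preprint [OAI26].

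Robust centers and well-separated pairs are due to Fichtenberger et al. [FLNS21], and Lemmas 4.2 and 4.5 adapt those ideas. Epochs with reserved slots and two-sided stability come from [FLNS21, BCF25]. From [Fan26] we take the slack parameter $b(P)$, with a different constant, and the plan of feeding a slowly changing summary to a worst-case solver. The projection to proper centers is from [BCGLP24].

Our layers use the successive sampling of Mettu and Plaxton [MP04], which was made dynamic in [BCLP23a] and worst-case in [GS26]. Sampling within a rough clustering goes back to Chen's coresets [Che09]. Dynamic coresets [HK20, DHS24] give small ratios if a static algorithm is rerun on the coreset, but this provides neither $\widetilde O(k)$ time per solution nor a recourse guarantee. Update time $\Omega(k)$ is necessary for any bounded ratio [BEF+23].

## 2 Algorithm Overview

Steps 1–4 handle an explicit weighted instance with $n$ locations in $\widetilde O(n+k)$ time per edit. Step 5 reduces $n$ to $\widetilde O(k)$.

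**Step 1: Stability windows.** A parameter $b$ measures how many centers can be added or removed without changing the optimum much. For a small multiple of $\varepsilon b$ edits, the optimum is nearly constant.

**Step 2: Central entries.** We keep almost every center well placed at all scales below its distance to the other centers. As a result, all but $O_\varepsilon(b+1)$ optimal clusters are already served within a factor $2+O(\varepsilon)$.

**Step 3: Split moves.** Since so few clusters need attention, $O_\varepsilon(b)$ sampled moves bring the ratio down to $4+O(\varepsilon)$ when $b$ is large. No intermediate solution costs more than the starting one, so each move can be published as soon as it is found.

**Step 4: Epochs.** For large $b$, we spread these moves over $\Theta(\varepsilon b)$ edits. For bounded $b$, a direct procedure restores the ratio after each edit.

**Step 5: Summaries.** We run the solver on an accurate summary. Projecting its centers to current clients loses a factor of two.

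# Part II. The Five-Step Construction

Fix an integer $p=\Theta(1/\varepsilon)$ that exceeds a sufficiently large absolute constant, and set
$$\theta=1/p,\qquad \alpha=2+9\theta,\qquad \Gamma=200p .$$
Constants in $O(\cdot)$ are absolute. Every randomized call has a fixed work bound and a failure allowance $\xi$, which is chosen in Section 7.3.

## 3 Step 1: Weighted Instances and Stability Windows

### 3.1 Lists, Edits, and Cores

In Steps 1–4, an instance is a weight function with at most $n$ locations of positive weight, called its clients. An *edit* changes the weight at one location arbitrarily. We assume $k\ge2$ until Theorem 6.3.

We write $\Phi(S;Y)$ for the cost of a client subset $Y$, and $\mathrm{Ball}(c,R)$ for the clients at distance at most $R$ from $c$. A solution is a *list* of *entries*, and several entries may share a location. Breaking ties in a fixed way, each entry $s$ has a Voronoi cell $\mathrm{cell}(s)$. Its *separation* and *merge cost* are
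$$\mathrm{sep}(s)=d(s,S-s),\qquad \mu(s)=w(\mathrm{cell}(s))\,\mathrm{sep}(s).$$
For a comparison list $Z$, let $C_z$ be the cell of $z\in Z$, and let $\pi(z)$ be an entry of $S$ nearest to $z$. The triangle inequality gives
$$d(x,\pi(z))\le d(x,S)+2d(x,z)\qquad(x\in C_z).\tag{1}$$

Every client and every entry stores a *row*, which is a search tree of its distances to the entries. A *step* means $\widetilde O(n+k)$ work. One step suffices to insert or remove an entry, or to compute all cells, separations, and costs of single removals.

Suppose $P$ and $Q$ differ only on a set $I$ of at most $h$ locations. Opening $I$ shows that
$$\Phi_Q(S+I)\le\Phi_P(S),\qquad F_{j+h}(Q)\le F_j(P),\tag{2}$$
and the same holds with $P$ and $Q$ exchanged.

For a nonempty client set $Y$ and a point $z$ clear from context, define
$$\mathrm{core}(Y)=\{y\in Y: d(y,z)\le(1+\theta)\Phi(z;Y)/w(Y)\}.$$
By Markov's inequality, the core has weight at least $\theta w(Y)/2$. Each core point $y$ satisfies $\Phi(y;Y)\le(2+\theta)\Phi(z;Y)$. Since $\Phi(S;Y)\le\Phi(y;Y)+w(Y)d(y,S)$, it follows that
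$$\Phi(S;\mathrm{core}(Y))\ge\tfrac\theta2\bigl(\Phi(S;Y)-\alpha\Phi(z;Y)\bigr).\tag{3}$$

### 3.2 Removal and Slack

**Lemma 3.1 (Removal).** *Let $1\le j<|S|$. There are a set $D$ of $|S|-j$ entries and numbers $\ell_s\ge0$ with $\sum_{s\in D}\ell_s\le2F_j$ such that removing any $D'\subseteq D$ raises the cost by at most $\sum_{s\in D'}\ell_s$. Moreover, $\sum_{s\in D}\mu(s)\le2\Phi(S)+2F_j$.*

*Proof.* Let $Z$ be optimal for $j$ centers. Choose $D$ outside $\pi(Z)$ and put $\ell_s=2\Phi(Z;\mathrm{cell}(s))$. The first claim follows from (1). For $s\in D$ and $x\in\mathrm{cell}(s)$, inequality (1) also gives $\mathrm{sep}(s)\le2d(x,s)+2d(x,Z)$. Summing over clients proves the second claim. ∎

Define
$$b=b(P)=\max\{0\le i<k: F_{k-i}\le2F_{k+i}\}.$$

**Lemma 3.2 (Slack).**

* *(a) An edit changes $b$ by at most one.*
* *(b) If $1\le h\le\theta b$, then $F_{k-2h}\le(1+12\theta)F_{k+h}$.*
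* *(c) Let $2\le|S|\le k$, $D\subseteq S$ and $A\ge1$. If $\Phi(S)+\sum_{s\in D}\mu(s)\le AF_k$, then $|D|\le24A(b+1)$.*

*Proof.* (a) Let $Q$ differ from $P$ by one edit. If $b\ge1$, then (2) gives
$$F_{k-b+1}(Q)\le F_{k-b}(P)\le2F_{k+b}(P)\le2F_{k+b-1}(Q).$$
Thus $b(Q)\ge b(P)-1$, and the reverse bound is symmetric.

(b) Apply Lemma 3.1 with $j=k-b$ to an optimal list of $k+h$ entries. The $3h$ smallest numbers $\ell_s$ sum to at most $6\theta F_{k-b}\le12\theta F_{k+h}$.

(c) Join every entry to one nearest other entry. This graph has out-degree one, so it is 3-colorable. Hence some $r\ge|D|/3$ entries of $D$ can be removed while their chosen neighbors remain. This gives $r<k$ and $F_{k-r}\le AF_k$.

Put $h=\lfloor r/(8A)\rfloor$. If $h\ge1$, apply Lemma 3.1 with $j=k-r$ to remove $2h$ entries from an optimal list of $k+h$ entries. We obtain
$$F_{k-h}\le F_{k+h}+(4h/r)AF_k\le F_{k+h}+F_{k-h}/2 .$$
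So $h\le b$ in every case, and $r<8A(b+1)$. ∎

## 4 Step 2: Central Entries and Settled Clusters

### 4.1 Recentering with Small Loss

**Definition 4.1.** A location $s$ is *central up to $R$* if, for every $z\in X$ with $\Gamma d(s,z)\le R$, the set $Y=\mathrm{Ball}(s,\Gamma d(s,z))$ satisfies $\Phi(s;Y)\le\alpha\Phi(z;Y)$.

Clients outside $Y$ have $d(x,s)\le2d(x,z)$, so the inequality extends to every superset of $Y$. The property depends only on the weights within distance $R$ of $s$.

**Lemma 4.2 (Descent).** *Given a location $c_0$ and $R_0>0$, one step finds a location $s$, equal to $c_0$ or to a client, with $d(c_0,s)\le2\theta R_0$. With probability at least $1-\xi$, it is central up to $R_0$, and $(1-2\theta)\Phi(s;Y)\le\Phi(c_0;Y)$ for every $Y\supseteq\mathrm{Ball}(c_0,R_0)$.*

*Proof.* Put $\eta=\theta^2/1000$. Level $i$ has a point $c_i$, a radius $R_i$, and a ball $Y_i=\mathrm{Ball}(c_i,R_i)$. Write $a_i(y)=\Phi(y;Y_i)/w(Y_i)$. If $Y_i$ is empty, stop. Otherwise draw candidates from $Y_i$ in proportion to weight, and let $\rho$ be their largest distance from $c_i$.

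* If $\rho\le\eta R_i$, the level is *passive*. Keep the point and continue with radius $\rho/(10\eta)$, stopping if $\rho=0$.
* Otherwise the level is *active*. Using fresh samples, estimate $a_i$ within $\eta R_i$ for $c_i$ and for every candidate. Let $y^*$ be the candidate with the least estimate. Move to $y^*$ if $d(c_i,y^*)\le\theta R_i$ and its estimate is at least $2\eta R_i$ below that of $c_i$. Continue with radius $R_i/10$.

The final point is $s$. For the analysis, we follow each passive level by further passive levels at the same point, whose radii descend to $\rho/\eta$ by factors of at most 10. After a stop, we let such levels descend to zero. Consecutive radii now differ by a factor of at most 10, the balls are nested, and
$$d(c_i,s)\le\tfrac{10}9\theta R_i.\tag{4}$$

*Work.* Keep the clients in a weighted sampling tree. A draw outside the current ball is deleted from the tree and repeated. After an executed level with $\rho>0$, the radius is at most $\rho/(10\eta)$. Within $O(\log p)$ more executed levels it falls below $\rho/2$. By then either $c_i$ or the farthest candidate has left the ball for good. So $O((n+1)\log p)$ levels are executed.

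We use $p^{O(1)}\log((n+2)/\xi)$ samples per level. With probability at least $1-\xi$, every executed level then has three properties:

* Its estimates are accurate, by Hoeffding's inequality.
* At least half the weight of $Y_i$ lies within distance $\rho$ of $c_i$.
* Some candidate $y$ has $a_i(y)\le(2+\theta)\inf_z a_i(z)$. This follows from Markov's inequality, since a random candidate has expected value at most $2\inf_z a_i(z)$.

Assume these properties from now on.

*Cost.* A move at level $j$ does not increase the cost of $Y_j$. Suppose a client $x$ first lies outside the ball at level $j$. The moves from that level on add at most $\frac{10}9\theta R_j\le2\theta d(x,s)$ to its distance, by (4). Summing over moves gives
$$(1-2\theta)\Phi(s;Y)\le\Phi(c_i;Y)\qquad(Y\supseteq Y_i).\tag{5}$$

*Centrality.* Let $0<\gamma=d(s,z)\le R_0/\Gamma$, and choose a level with $\theta R_i/100<\gamma\le\theta R_i/10$. By (4), $Y_i\subseteq\mathrm{Ball}(s,\Gamma\gamma)$, and clients outside $Y_i$ have $d(x,s)\le2d(x,z)$. It therefore suffices to prove $a_i(s)\le\alpha a_i(z)$ when $Y_i$ is nonempty. This is immediate if $a_i(z)\ge\gamma$. Otherwise we claim that
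$$a_i(c_{i+1})\le(2+\theta)a_i(z)+4\eta R_i.\tag{6}$$

At a passive level, at least half the weight lies within $\eta R_i$ of $c_i$. These clients have $d(x,c_i)-d(x,z)\le2\eta R_i-d(c_i,z)$. For all other clients the difference is at most $d(c_i,z)$. This proves (6).

At an active level, $a_i(y^*)\le(2+\theta)a_i(z)+2\eta R_i\le3\gamma$, which proves (6) if we move. If we do not move, then (4) at level $i+1$ gives $d(c_i,s)\le\theta R_i/9$. Also $d(z,y^*)\le a_i(z)+a_i(y^*)\le4\gamma$. Hence $d(c_i,y^*)\le\theta R_i/9+5\gamma\le\theta R_i$. The move was therefore rejected because of its estimate, which again gives (6).

Finally, $4\eta R_i\le\theta\gamma\le\theta(a_i(s)+a_i(z))$. Combining (6) with (5) at level $i+1$ yields $(1-3\theta)a_i(s)\le(2+2\theta)a_i(z)$. Hence $a_i(s)\le\alpha a_i(z)$. ∎

### 4.2 Tidy Lists

A pair $(P,S)$ is *tidy* if every entry $s$ is central up to $\mathrm{sep}(s)/8$. A pair has *age at most $e$* if it arises from a tidy pair by at most $e$ operations, each an edit, an entry insertion, or an entry removal.

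A current entry $s$ is *disturbed* if one of these operations inserted it, or if an edited location or a removed entry lies at distance less than $\mathrm{sep}(s)/2$ from it.

**Lemma 4.3.** *At age at most $e$, at most $e$ entries are disturbed. Every other entry $s$ is central up to $\mathrm{sep}(s)/16$.*

*Proof.* The open balls of radius $\mathrm{sep}(s)/2$ around the entries are disjoint, so each operation disturbs at most one entry. An undisturbed entry had separation at least $\mathrm{sep}(s)/2$ in the tidy pair. It was therefore central up to $\mathrm{sep}(s)/16$, and no weight in that range has changed. The case $\mathrm{sep}(s)=0$ is trivial. ∎

**Lemma 4.4 (Tidying).** *Suppose $2\le|S|\le k$, $\Phi(S)\le6F_k$, and the age is at most $e$. Then $O(\Gamma(b+1)+e)$ steps, each replacing at most one entry, produce a tidy pair if their calls succeed. Every list along the way costs at most $\Phi(S)/(1-2\theta)$.*

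*Proof.* All cells and separations refer to the initial list. Call $s$ *diffuse* if $\mu(s)<64\Gamma\,\Phi(s;\mathrm{cell}(s))$. By Lemma 3.2(c), there are $O(\Gamma(b+1))$ diffuse entries. The disturbed entries are found with one step per logged operation.

Replace each diffuse or disturbed entry of positive separation by the result of Lemma 4.2 with $R_0=\mathrm{sep}(s)/4$. The starting ball lies in $\mathrm{cell}(s)$, so the cost bound holds cell by cell. Each entry moves by at most $\theta\,\mathrm{sep}(s)/2$, and its nearest neighbor has no larger separation. Thus no separation more than doubles.

It remains to show that an entry $s$ that is neither diffuse nor disturbed is central up to $\mathrm{sep}(s)/4$. By Lemma 4.3, we need only consider $\gamma=d(s,z)$ with $\mathrm{sep}(s)/16<\Gamma\gamma\le\mathrm{sep}(s)/4$. Put $W=w(\mathrm{cell}(s))$. Since $s$ is not diffuse, its cell costs at most $W\gamma/4$. So $Y=\mathrm{Ball}(s,\Gamma\gamma)\subseteq\mathrm{cell}(s)$ has weight at least $W/2$, and
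$$\Phi(z;Y)\ge\gamma W/2-\Phi(s;Y)\ge\Phi(s;Y).\qquad∎$$

An entry $s$ *settles* $z\in Z$ if
$$\Phi(s;C_z)\le\alpha\Phi(z;C_z)\qquad\text{and}\qquad d(s,z)<d(z,Z-z)/2.$$
By the second condition, an entry settles at most one $z$, and $\pi$ is injective on the settled entries of $Z$.

**Lemma 4.5 (Few unsettled clusters).** *Under the hypotheses of Lemma 4.4, let $|Z|\le|S|+1$ and $\Phi(Z)\le6F_k$. Then $O(\Gamma(b+1)+e)$ entries of $Z$ are unsettled.*

*Proof.* Let $D=\{s: d(s,Z)\ge\mathrm{sep}(s)/(16\Gamma)\}$. For $s\in D$,
$$\mu(s)\le16\Gamma\bigl(\Phi(S;\mathrm{cell}(s))+\Phi(Z;\mathrm{cell}(s))\bigr).$$
Lemma 3.2(c) therefore gives $|D|=O(\Gamma(b+1))$.

For each $s\notin D$, the open ball of radius $\mathrm{sep}(s)/2$ contains an entry of $Z$. These balls are disjoint, so at most $|D|+1$ of them contain two or more. Consider an undisturbed $s\notin D$ whose ball contains exactly one entry $z$. Then $\Gamma d(s,z)<\mathrm{sep}(s)/16$, and so $\mathrm{Ball}(s,\Gamma d(s,z))\subseteq C_z$. By Lemma 4.3, $s$ settles $z$. At most $2|D|+e+2$ entries of $Z$ remain. ∎

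## 5 Step 3: Sampled Split Moves

A *move* inserts at most $p$ clients as entries and removes at most one entry. Its *size* is the number of insertions, or 1 if there are none. At price $\lambda\ge0$, the *profit* of a move from $S$ to $S'$ is
$$\Phi(S)-\Phi(S')-\lambda(|S'|-|S|).$$

> **Algorithm 1: One trial.**
> 1. Draw a client $x_0$ with probability proportional to $w(x)d(x,S)$.
> 2. Draw $x_1,\dots,x_{p-1}$ independently from the same distribution, restricted to the cell containing $x_0$.
> 3. For each $i=0,\dots,p-1$, independently draw a client $y_i$ with probability proportional to $w(y)\max\{0,d(y,S)-d(y,x_i)\}$.
> 4. Evaluate every move whose insertions are among these $2p$ points.

For a fixed set of insertions, all removals can be evaluated together from each client's two nearest entries. A trial therefore takes one step.

### 5.1 The Success Probability of a Trial

**Lemma 5.1.** *Let $|S|\ge|Z|\ge2$, and let at most $M\ge1$ entries of $Z$ be unsettled. Put $M'=M+|S|-|Z|$ and*
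$$E=(1-4\theta)\Phi(S)+\lambda(|S|-|Z|)-(2\alpha+2\theta)\Phi(Z).$$
*If $E\ge\theta\Phi(S)>0$, then with probability at least $\theta^{O(p)}$ a trial evaluates a move whose profit per unit of size is at least $E/(7M')$.*

*Proof.* Write $\Phi^*(Y)=\Phi(Z;Y)$. The *leaves* of $s\in S$ are the elements of $H_s=\pi^{-1}(s)$. Split the cluster of a leaf $z\in H_s$ into $I_z=C_z\cap\mathrm{cell}(s)$ and $O_z=C_z\setminus\mathrm{cell}(s)$. Define
$$e_z=\Phi(S;C_z)-2\alpha\Phi^*(I_z)-\alpha\Phi^*(O_z),\qquad 
\ell_s=2\Phi^*\Bigl(\mathrm{cell}(s)\setminus\bigcup_{z\in H_s}I_z\Bigr),$$
$$v_s=\sum_{z\in H_s}e_z-\ell_s-\lambda(|H_s|-1),\qquad
\sigma_s=\theta^2\Bigl(\Phi(S;\mathrm{cell}(s))+\sum_{z\in H_s}\Phi(S;C_z)\Bigr).$$
Settled leaves have $e_z\le0$. If $s$ is removed, then by (1) its clients outside the sets $I_z$ can be reassigned at extra cost at most $\ell_s$. Since $\sum_s\ell_s=2\sum_z\Phi^*(O_z)$, we have
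$$\sum_sv_s\ge\Phi(S)-2\alpha\Phi(Z)+\lambda(|S|-|Z|),\qquad\sum_s2p\sigma_s=4\theta\Phi(S).\tag{7}$$

We distribute each $v_s$, up to small losses, among *offers*. An offer has a value $v$ and is of one of two kinds:

* A *removal offer* is a pure removal with profit at least $v$. It has size 1, and every trial evaluates it.
* A *sampled offer* owns a set of leaves, whose cardinality is its size. If $v>0$, the following event must have probability at least $\theta^{O(p)}v/\Phi(S)$: the point $x_0$ lies in the cluster of an owned leaf, and the trial evaluates a move of no larger size and of profit at least $v$.

No leaf will be owned twice. By (3), for any $Y\subseteq C_z$, inserting $x_0\in\mathrm{core}(Y)$ gives a sampled offer of value $\Phi(S;Y)-\alpha\Phi^*(Y)-\lambda$ that owns $z$. (For empty $Y$ the value is nonpositive.) In particular, every leaf has an *insertion offer* of value $e_z-\lambda$.

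Fix $s$ and write $\sigma=\sigma_s$. We use the first case that applies.

*Case 1: $H_s=\varnothing$.* Removing $s$ is an offer of value $v_s$.

*Case 2: $H_s=\{z\}$.* Exchanging $s$ for $x_0\in\mathrm{core}(C_z)$ is an offer of value $v_s$, by (3).

*Case 3: $|H_s|>p$.* The insertion offers of the leaves total at least $v_s-\lambda$.

*Case 4: $v_s\le0$.* We make no offer.

*Case 5: some leaf has $e_z\le\sigma$.* The insertion offers of the other leaves total at least $v_s-\sigma$.

*Case 6: $2\le|H_s|\le p$, $v_s>0$, and $e_z>\sigma$ for every leaf.* All leaves are unsettled, and $\lambda<\sum_{z\in H_s}e_z\le\sigma/\theta^2$. Call a leaf *free* if
$$\Phi(S-s;I_z)\le2\alpha\Phi^*(I_z)+\sigma,$$
and *bound* otherwise. Each free leaf receives the sampled offer with $Y=O_z$.

Call a point $y$ *adequate* for a bound leaf $z$ if $\Phi(y;C_z)\le\alpha\Phi^*(C_z)+2\sigma$. Let there be $j$ bound leaves. Removing $s$ and inserting an adequate point for each of them has profit at least
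$$v=\sum_{z\text{ bound}}(e_z-2\sigma)-\sum_{z\text{ free}}\bigl(2\alpha\Phi^*(I_z)+\sigma-\Phi(S;I_z)\bigr)-\ell_s-\lambda(j-1).$$
Adding the values of the free leaves' offers to $v$ gives at least $v_s-2p\sigma$. If $j=0$, this move is a removal offer. If $j\ge1$, then $v\le\sigma/\theta^2$, and we show that it gives a sampled offer owning the bound leaves.

Fix a bound leaf $z$. Write $I=I_z$, $r=\Phi^*(I)/w(I)$ and $\gamma=d(z,s)$. The set $I$ is nonempty because $z$ is bound.

*Claim A: $\Phi(S;\mathrm{core}(I))\ge\theta^2\sigma/6$.* We first show that
$$(2\alpha-1)\,r\,w(I)+\sigma<3\gamma\,w(I).\tag{8}$$
If every $y\in O_z$ has $d(y,S)\le\alpha d(y,z)$, then
$$\sigma<e_z\le\Phi(S;I)-2\alpha\Phi^*(I)\le w(I)(\gamma+r-2\alpha r),$$
which implies (8). Otherwise some $y\in O_z$ has $\alpha d(y,z)<d(y,S)\le d(y,z)+\gamma$, so $d(y,z)<\gamma$. The entry serving $y$ differs from $s$ and lies within $3\gamma$ of $z$. Thus $\Phi(S-s;I)\le w(I)(r+3\gamma)$, and (8) follows because $z$ is bound.

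By (8), $\gamma>(1+6\theta)r$ and $\gamma w(I)>\sigma/3$. Every $x\in\mathrm{core}(I)$ therefore has $d(x,S)=d(x,s)\ge\gamma-(1+\theta)r\ge\theta\gamma$. The core has weight at least $\theta w(I)/2$, which proves the claim.

*Claim B: Suppose $x_i\in\mathrm{core}(I)$ and $\Phi(S)-\Phi(S+x_i)\le2\sigma/\theta^2$. Then either $x_i$ is adequate, or $y_i$ is adequate with probability at least $\theta^4$.* Let $J=\{y\in O_z:d(y,z)\le r\}$. Since $d(x_i,z)\le(1+\theta)r$,
$$\Phi(x_i;C_z)\le(2+\theta)\Phi^*(C_z)+(1+\theta)\,r\,w(J).$$
So $x_i$ is adequate if $r\,w(J)\le\sigma$. Assume otherwise.

The average distance to $z$ over $J$ is at most that over $C_z$. Hence $\mathrm{core}(J)\subseteq\mathrm{core}(C_z)$, and all points of $\mathrm{core}(J)$ are adequate. A client $y\in J$ is not served by $s$, and $z$ is bound, so
$$d(y,S)=d(y,S-s)\ge\frac{\Phi(S-s;I)}{w(I)}-2r>(2+18\theta)r .$$
On the other hand, $d(y,x_i)\le(2+\theta)r$. In line 3 of the trial, $\mathrm{core}(J)$ therefore has unnormalized mass at least $\frac\theta2w(J)\cdot17\theta r\ge2\theta^2\sigma$. The total mass is $\Phi(S)-\Phi(S+x_i)\le2\sigma/\theta^2$. This proves the claim.

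By Claim A and the bound $\Phi(S;\mathrm{cell}(s))\le\sigma/\theta^2$, the points $x_0,\dots,x_{j-1}$ fall in the respective sets $\mathrm{core}(I_z)$ of the bound leaves with probability at least
$$\frac{\theta^2\sigma}{6\Phi(S)}\Bigl(\frac{\theta^4}6\Bigr)^{j-1}\ge\Bigl(\frac{\theta^4}6\Bigr)^{p}\frac v{\Phi(S)}.$$
Condition on such points. If one of them has $\Phi(S)-\Phi(S+x_i)>2\sigma/\theta^2\ge\lambda+v$, then inserting it alone has profit at least $v$. Otherwise Claim B supplies adequate points for all bound leaves with probability at least $\theta^{4p}$. This completes Case 6.

*Summing the offers.* Let $V$ be the total value of the positive offers. Let $k_1$ and $k_3$ count the entries in Cases 1 and 3. Since $\sum_s(|H_s|-1)\le0$, we have $k_3\le\theta k_1$. In Case 1, $\lambda=v_s+\ell_s$, so $\lambda k_1\le V+2\Phi(Z)$. The six cases give
$$V\ge\sum_s(v_s-2p\sigma_s)-\lambda k_3 .$$
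Together with (7), these inequalities imply $(1+\theta)V\ge E$.

Positive sampled offers own only unsettled leaves, so their total size is at most $M$. Case 6 produces at most $M$ removal offers. Also $k_1\le M'$, because $\pi$ is injective on settled leaves. The positive offers thus have total size at most $3M'$.

Consequently, the offers whose value per unit of size is at least $V/(6M')\ge E/(7M')$ have total value at least $V/2$. If one of them is a removal offer, every trial evaluates it. Otherwise their events are disjoint, and their probabilities sum to at least $\theta^{O(p)}V/(2\Phi(S))\ge\theta^{O(p)}$. ∎

### 5.2 Local Search Within a Center Budget

Split moves change the number of entries. We control that number with a quadratic penalty, whose slope serves as the price.

**Lemma 5.2.** *Let $S_0$ have $k_0\ge2$ entries and cost $\Phi_0\le6F_{k_0}$. Suppose at most $M\ge1$ entries of an optimal list $Z$ of $k_0$ entries are unsettled, and $h^2\ge168p^{20}M$. There is a procedure that uses $O(p^{18}M)$ steps, insertions and removals, and whose lists all have at most $k_0+h$ entries and cost at most $\Phi_0$. If its calls succeed, the last list costs at most $(4+O(\theta))F_{k_0}$.*

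*Proof.* Put
$$\Psi(S)=\Phi(S)+\Phi_0(|S|-k_0)^2/h^2,\qquad L=p^{18}M.$$
A *round* runs $p^{O(p)}\log(1/\xi)$ trials. It applies the evaluated move with the greatest decrease of $\Psi$ per unit of size, provided the decrease is positive. The size of the round is that of its move, or 1 if no move is made. We stop when the total size reaches $L$ or the cost is zero.

On every execution $\Psi\le\Phi_0$, which gives the bounds on cost and cardinality. A removal from a list of $k_0$ entries cannot decrease $\Psi$, so $|S|\ge k_0$ throughout.

Consider the nonincreasing quantity
$$G=(1-4\theta)\Psi(S)-(2\alpha+2\theta)F_{k_0},$$
which is initially at most $6F_{k_0}$. Take a round that starts at total size $t<L$ with $G\ge6\theta F_{k_0}$. At most $M+t$ entries of $Z$ are unsettled, and $|S|-k_0\le t$. Apply Lemma 5.1 at price $\lambda=2\Phi_0(|S|-k_0)/h^2$. For this price, $E\ge G\ge\theta\Phi(S)$.

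A move decreases $\Psi$ by its profit minus $\Phi_0(|S'|-|S|)^2/h^2$. A successful round therefore decreases $\Psi$, per unit of size, by at least
$$\frac G{7(M+2t)}-\frac{p\Phi_0}{h^2}\ge\frac G{8(M+2t)}.$$
Here we used $\Phi_0\le pG$ and $h^2\ge56p^2(M+2L)$. A round of size $a$ thus multiplies $G$ by at most
$$\exp\Bigl(-\frac a{9(M+2t)}\Bigr)\le\Bigl(\frac{M+2t}{M+2t+2a}\Bigr)^{1/18}.$$
The product telescopes, so $G\le6\theta F_{k_0}$ by the time the total size reaches $L$. At that point $\Phi(S)\le(2\alpha+8\theta)F_{k_0}/(1-4\theta)$. ∎

## 6 Step 4: Epochs with Worst-Case Bounds

### 6.1 Removing a Few Entries

When $b$ is small, there is no room for the number of entries to fluctuate. We then use the following application of random separation [CCC06].

**Lemma 6.1.** *Let $|S|=k+r$ with $r\le p^{O(1)}$. One step selects $r$ entries such that, with probability at least $1-\xi$, their removal leaves cost at most $(1+4\theta)\min_{|D|=r}\Phi(S-D)$.*

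*Proof.* Mark each entry independently with probability $\theta$. For $x\in\mathrm{cell}(s)$, consider the $r+1$ entries nearest to $x$ and the $r+1$ entries nearest to $s$. Let $f(x)$ be the distance from $x$ to the closest unmarked entry among these, or $\infty$ if there is none. Give each marked entry $s$ the score
$$\sum_{x\in\mathrm{cell}(s)}w(x)\bigl(f(x)-d(x,s)\bigr).$$
Select the $r$ marked entries of least score. Their removal raises the cost by at most their total score. If fewer than $r$ entries are marked, select arbitrarily.

Let $D$ be optimal. With probability at least $\theta^{2r}$, all of $D$ is marked and, for each $s\in D$, the entry of $S-D$ nearest to $s$ is unmarked. Condition on this event. For $x\in\mathrm{cell}(s)$ with $s\in D$, we have
$$d(x,S-D)\le f(x)\le3d(x,S-D),$$
with equality on the left with probability at least $1-\theta$. So $\Phi(S)$ plus the score of $D$ exceeds $\Phi(S-D)$ by a nonnegative amount whose expectation is at most $2\theta\Phi(S-D)$. By Markov's inequality, the selection is good with conditional probability at least $1/2$.

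Repeat $O(p^{2r}\log(1/\xi))$ times and keep the best result. ∎

### 6.2 Long and Short Epochs

**Invariant 6.2.** At the start of an epoch, $|S|=k$, the pair $(P,S)$ has age at most $b(P)$, and $\Phi_P(S)\le(4+C_0\theta)F_k(P)\le5F_k(P)$. Here $C_0$ is an absolute constant.

Let $\beta$ be the largest number of entries whose merge costs sum to at most $6\Phi(S)$. It can be computed in one step. Under the invariant,
$$b\le\beta\le840(b+1).\tag{9}$$
The lower bound is Lemma 3.1 with $j=k-b$, and the upper bound is Lemma 3.2(c) with $A=35$.

Put $h=\lfloor\theta\beta/2000\rfloor$ and $M=C_1\Gamma(\beta+1)$. The absolute constant $C_1$ is chosen so that $M$ dominates the bound of Lemma 4.5 at age $2\beta$.

> **Algorithm 2: One epoch.**
>
> *Long epoch, used if $h^2\ge168p^{20}M$.* Freeze $P$ for the next $h$ edits. Spread the following script evenly over the first $\lceil h/2\rceil$ of them.
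> 1. Remove the entry whose removal is cheapest, $2h$ times.
> 2. Run Lemma 5.2 with $k_0=k-2h$.
> 3. Pad with duplicates to $k-h$ entries, and run Lemma 4.4.
>
> After each edit, output the script's current list together with one entry at the location of each edit of this epoch. After edit $h$, this output and the current instance start the next epoch.
>
> *Short epoch, used otherwise.* Process a single edit, which changes $P$ to $P'$.
> 1. Working on $P$, insert $q=12p^2M$ clients one at a time, each drawn in proportion to its current cost. Use duplicates once the cost is zero. Keep the best of $\lceil\log_2(1/\xi)\rceil$ attempts.
> 2. Insert the edited location and apply the edit.
> 3. Remove $q+1$ entries by Lemma 6.1, run Lemma 4.4, and output the list.

**Theorem 6.3 (Explicit instances).** *Starting from the empty instance, after $\widetilde O(k^2)$ preprocessing, one can maintain at most $k$ centers at current or former clients. On every execution, each edit takes $\widetilde O(n+k)$ time and changes $p^{O(1)}$ centers. If all randomized calls succeed, the cost after every edit is at most $(4+O(\theta))F_k$.*

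*Proof.* For $k=1$, after each edit return the best of $O(p\log(1/\xi))$ clients drawn by weight. With probability at least $1-\xi$, one of them lies in the core of the optimal cluster.

For $k\ge2$, start with $k$ copies of the first inserted location. On the empty instance this pair is tidy, so the invariant holds.

*Short epochs.* Let $Z$ be optimal for $k+1$ centers on $P$. Call $z$ *served* if the current cost of $C_z$ is at most $\alpha\Phi(z;C_z)$. By Lemma 4.5, at most $M$ entries are initially unserved.

While the cost exceeds $(\alpha+\theta)\Phi(Z)$, inequality (3) shows that a draw hits the core of an unserved cluster with probability at least $\theta^2/6$. That cluster then becomes served. The expected number of draws needed is thus at most $6p^2M$, so an attempt reaches cost $(\alpha+\theta)F_{k+1}(P)$ with probability at least $1/2$.

By (2), the list after line 2 costs at most $(\alpha+\theta)F_k(P')$ on $P'$. By Lemma 3.1, it has a sublist of $k$ entries that costs at most $(\alpha+\theta+2)F_k(P')$. Line 3 therefore ends with a tidy pair of ratio $4+O(\theta)$. The hidden constant does not depend on $C_0$.

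*Long epochs.* Here $h\ge1$, so (9) gives $h\le\theta b$. By Lemma 3.1 with $j=k-b$, each removal in line 1 costs at most $8F_k/b$. Thus line 2 starts at cost
$$\Phi_0\le(4+C_0\theta+16\theta)F_k\le6F_k$$
and at age at most $b+2h\le2\beta$. Since $F_k\le F_{k-2h}\le2F_k$, Lemmas 4.5, 5.2 and 4.4 all apply.

Every list of the script costs at most $\Phi_0/(1-2\theta)$ on $P$. The last one costs at most $(4+O(\theta))F_{k-2h}(P)$, with a hidden constant independent of $C_0$. For each instance $P'$ of the epoch, Lemma 3.2(b) and (2) give
$$F_k(P)\le F_{k-2h}(P)\le(1+12\theta)F_{k+h}(P)\le(1+12\theta)F_k(P').$$
By (2), every output has ratio $4+O(\theta)$. At the end of the epoch, the age is at most $2h\le b(P)-h\le b(P')$.

Both kinds of epoch thus restore the invariant, if we first fix $C_0$ large enough and then take $\theta\le1/C_0$.

*Resources.* In a short epoch, $\beta\le p^{O(1)}$, so there are $p^{O(1)}$ steps and entry changes. A long script has $O(p^{18}M)=O(p^{20}h)$ steps, each changing at most $p+1$ entries. Its removals come first, at a rate of at least two per edit, and its later lists have at most $k-h$ entries. The output therefore never has more than $k$ entries.

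The row of a newly edited location is built when its edit arrives. Once the script ends, the buffered entries are added to all rows at a rate of two per edit, which finishes by edit $h$. Applying the $h$ delayed weight changes takes $\widetilde O(k)$ time.

All lengths are computed from $\beta$. We also cap tidying at the bound that holds on a successful execution, expressed in terms of $\beta$, and skip any surplus work. The bounds on cardinality, time and recourse then hold even after a failed call. ∎

## 7 Step 5: Dynamic Summaries and Composition

We return to the original clients. We insert the initial clients one at a time, so there are $N$ updates and $P_t=\varnothing$ for $t\le0$. Put $g=\lceil kp\ln(N/\xi)\rceil$. Let $m=\widetilde O(k)$ be the least multiple of $p$ with
$$m\ge8p^2\bigl(k\ln U+\ln(2/\xi)\bigr)+g(1+\log_2N).$$
Set $\tau=\theta m$, $\tau_i=2^i\tau$ and $N_i=64\tau_i$. The levels are $i=0,\dots,i^*$, where $i^*$ is the least index with $N_{i^*}\ge N$.

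### 7.1 Layers on a Fixed Schedule

There is a *layer* $(i,t)$ for every level $i$ and every multiple $t$ of $\tau_i$. Its *freeze time* is $t-2\tau_i$, and it is built during the $\tau_i$ updates that follow. For $i<i^*$, its parent is $(i+1,t')$, where $t'$ is the largest multiple of $\tau_{i+1}$ not exceeding $t$. The *input* of a layer consists of the clients alive at its freeze time that no ancestor has absorbed. Layers with nonpositive freeze time are empty.

To build a layer, draw a set $C$ of $g$ input clients uniformly with replacement. The *movement* of an input client is $w(x)d(x,C)$. The $N_i/4$ clients of largest movement form the *residual*; if there are fewer input clients, they all do. The others are *absorbed*.

Group the absorbed clients by their nearest sample, and sort each group by distance to that sample. Store each group in a tree with subtree sums of weight and movement over its live members. A client's liveness is checked when it enters the tree, and later deletions are forwarded to the tree. A layer is dropped $4\tau_i$ updates after its freeze time.

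A parent is complete by its child's freeze time, and it was frozen at most $3\tau_i$ updates before that time. The child's input is thus found by scanning the parent's residual and at most $3\tau_i$ logged insertions. Its size is at most $N_{i+1}/4+3\tau_i\le N_i$. The top level scans the whole log. Each layer takes $\widetilde O(kN_i)$ work, so all layers together take $\widetilde O(k)$ worst-case time per update.

At each multiple $t$ of $\tau$, the *chain* at $t$ consists of the layer $(0,t)$ and its ancestors. All of these are complete, and they absorb all but $O(\tau)$ live clients. We use the chain during $[t,t+2\tau]$, which ends at most $4\tau_i$ updates after the freeze time of its level-$i$ layer.

Let $\nu_i$ be the largest movement absorbed at level $i$ of the chain, or zero if nothing is absorbed there. Put $\Lambda=\sum_iN_i\nu_i$.

**Lemma 7.1.** *Except with probability $\xi$ per layer, the following holds at every time $u\in[t,t+2\tau]$. We have $\Lambda\le32F_k(P_u)$, and the live absorbed clients have total movement at most $(2+32\theta)F_k(P_u)$.*

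*Proof.* Consider level $i$, and put $a=\lceil\theta N_i/k\rceil$. Except with probability $Ne^{-g\theta/k}\le\xi$, every input client has a sample among its $a$ nearest input clients.

Let $Z$ be any set of at most $k$ centers. In each cluster of $Z$, every input client $x$ other than the $a-1$ closest to the center has $a$ input clients within distance $2d(x,Z)$. So all but $\theta N_i$ input clients satisfy $d(x,C)\le2d(x,Z)$. This holds for all $Z$ at once and does not involve the weights.

Now let $Z$ be optimal for $P_u$. If $\nu_i>0$, the residual has $N_i/4$ clients of movement at least $\nu_i$. At most $\theta N_i+4\tau_i\le N_i/8$ of them are exceptional or deleted. So at least $N_i/8$ clients of $P_u$ each pay at least $\nu_i/2$ under $Z$.

Rank the clients of $P_u$ by decreasing payment. The rank intervals $(N_i/16,N_i/8]$ are disjoint, so $F_k(P_u)\ge\Lambda/32$. Finally, the nonexceptional live absorbed clients have movement at most $2F_k(P_u)$ in total, and the exceptional ones at most $\theta\Lambda$. ∎

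### 7.2 Tokens and Gradual Replacement

At time $t$ we turn the chain into a *sketch*. Cut every group of level $i$ into runs of $\max\{1,\lfloor\Lambda/(m\nu_i)\rfloor\}$ consecutive positions, allowing a shorter last run. If $\nu_i=0$, each group is one run. The number of runs is at most $2m+g(i^*+1)\le3m$.

The live members of a run form a *block*. Each unabsorbed client, and each client inserted later, forms a block by itself. Every block is represented by a *token*, and the token of a one-client block is that client.

Consider a larger block with sample $c$, weight $W$ and movement $e$. By construction, $e\le\Lambda/m$. Call a member *far* if its distance to $c$ exceeds $e/W$, and *near* otherwise. Let $e'$ be the movement of the far members. The token has at most two points:

* If there are far members, draw one of them, $y$, in proportion to movement. Give it weight $e'/d(y,c)$, which is less than $W$.
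* Independently, draw a near member in proportion to weight. Give it the rest of the weight $W$.

Every member's expected weight in the token equals its true weight. The token always has total weight $W$ and movement at most $2e$. Using the trees, a token takes $O(\log N)$ time, so the whole sketch is built within one update.

When a member of a block is deleted, we replace its token by the live member nearest to $c$, carrying the block's remaining weight. An empty block has no token.

During updates $t+1,\dots,t+\tau$, the summary $Q$ is a weighted sum of the tokens of the old sketch, built at $t-\tau$, and the new sketch, built at $t$. Old tokens start with multiplier 1 and new tokens with multiplier 0. There are $p$ stages. In stage $j$, we raise the new multipliers to $j\theta$ one at a time, and then lower the old multipliers to $1-j\theta$ one at a time. These $O(pm)$ changes are spread evenly over the $\tau$ updates. A client inserted during this period belongs to both sketches and enters $Q$ once, with its full weight.

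**Lemma 7.2 (Summary).** *On every execution, $Q$ is supported on $O(m)$ current client locations, receives $O(p^2)$ edits per update, and is maintained in $\widetilde O(k)$ time per update. Except with probability $\xi$ per layer and per sketch, after every update and for every $S\subseteq X$ with $1\le|S|\le k$,*
$$\Phi_Q(S)=(1\pm O(\theta))\,\Phi_P(S).$$

*Proof.* The resource bounds follow from the construction and from $pm/\tau=p^2$.

Fix $S$ and a sketch at its creation. The cost of a random token lies within $2e$ of $Wd(c,S)$, and its expectation is the cost of its block. Summing over the random tokens gives $\sum e^2\le\Lambda^2/m$. By Hoeffding's inequality, the total error exceeds $\theta\Lambda$ with probability at most $2\exp(-\theta^2m/8)\le\xi U^{-k}$. A union bound covers every $S$, including sets that contain locations inserted later.

The error of a block is at most $3e$ at creation and at most $2e$ after any deletions. At most $2\tau$ blocks suffer a deletion while the sketch is in use. Its error therefore stays at most
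$$\theta\Lambda+10\tau\Lambda/m=11\theta\Lambda\le352\,\theta\,\Phi_P(S),$$
where the last inequality uses Lemma 7.1.

In stage $j$, new multipliers lie in $[(j-1)\theta,j\theta]$ and old multipliers lie in $[1-j\theta,1-(j-1)\theta]$. So $\Phi_Q(S)$ is at least $1-\theta$ times the smaller sketch cost and at most $1+\theta$ times the larger. ∎

### 7.3 Projection and Composition

**Lemma 7.3 (Projection, after [BCGLP24]).** *For a dynamic list $S$ and a dynamic target set $A$, one can maintain $\Pi\subseteq A$ with $|\Pi|\le|S|$ and $d(s,\Pi)=d(s,A)$ for all $s\in S$. A change to $S$ or $A$ takes $\widetilde O(|S|+|A|)$ time and changes at most two elements of $\Pi$.*

*Proof.* In order of insertion, each entry picks its nearest target not yet picked, if one exists, with ties broken in a fixed way. Let $\Pi$ be the set of picks. The nearest target of $s$ is picked either by $s$ or by an earlier entry.

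Each entry keeps the targets available to it in a search tree. If two available sets differ in one element before a pick, they differ in at most one element afterwards. A target change or an entry removal is therefore handled in one pass, with $O(1)$ tree operations per entry. It changes the set of unpicked targets in at most one element. A new entry is placed last and builds its own tree. ∎

*Proof of Theorem 1.1(a) and (b).* Feed the edits of $Q$ to the algorithm of Theorem 6.3, with $n=O(m)$. Publish only after all edits of an update have been processed. By Lemma 7.2, $F_k(Q)\le(1+O(\theta))F_k(P)$. Applying that lemma again, the maintained list $S$ satisfies $\Phi_P(S)\le(4+O(\theta))F_k(P)$. Publishing its locations gives (b).

For (a), publish the projection $\Pi$ of $S$ onto the support of $Q$. This set is proper. If $x$ lies in that support and $s$ is its nearest entry, then $d(x,\Pi)\le d(x,s)+d(s,\Pi)\le2d(x,s)$. Thus $\Phi_Q(\Pi)\le2\Phi_Q(S)$, and Lemma 7.2 gives ratio $8+O(\theta)$. Taking $p$ to be a large enough multiple of $1/\varepsilon$ yields the stated ratios.

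An update causes $O(p^2)$ edits. On every execution it therefore takes $\widetilde O(k)$ time and changes $p^{O(1)}$ centers. Initialization consists of the preprocessing of Theorem 6.3 and $n_0$ insertions.

There are at most $Np^{O(1)}$ randomized calls, counting layers and sketches. Each draws fresh random numbers after its input is fixed, so its failure bound holds conditionally on the history. Setting $\xi=\delta/(Np^{O(1)})$ and taking a union bound completes the proof. ∎

# Part III. Extensions

## 8 Arbitrary Metric Spaces

The bound $U$ was used only for the union bound in Lemma 7.2. Against an oblivious adversary, replace $X$ in the analysis by the locations in the update sequence together with an optimal solution for each time. This subspace has at most $N(k+1)$ points and preserves every $F_k(P_t)$. So (a) and (b) hold with $U=N(k+1)$.

Against an adaptive adversary, we avoid the union bound by using deterministic tokens.

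*Proof of Theorem 1.1(c).* Omit the term $k\ln U$ from $m$. Represent each larger block by its sample $c$, carrying the block's live weight. For a one-client block, let $c$ be the client itself. The *target* of a block is its live member nearest to $c$.

Run Theorem 6.3 on the resulting summary $Q$. Project its list $S$ onto the targets of the blocks with positive multiplier. The targets are current clients, and they undergo $O(p^2)$ changes per update. Properness and the resource bounds follow as before.

Every client has total multiplier in $[1-\theta,1+\theta]$. Let $D$ be the cost of moving all block members to their points $c$, weighted by the multipliers. Lemma 7.1 gives $D\le(2+O(\theta))F_k(P)$. Hence
$$F_k(Q)\le(1+\theta)F_k(P)+D\le(3+O(\theta))F_k(P).$$

Let $x$ belong to a block with positive multiplier, point $c$ and target $y$. Let $s$ be the entry nearest to $c$. Since $d(c,y)\le d(c,x)$,
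$$d(x,\Pi)\le d(x,c)+d(c,s)+d(s,y)\le2d(x,c)+2d(c,S).$$
Summing with weights and multipliers gives
$$(1-\theta)\Phi_P(\Pi)\le2D+2\Phi_Q(S)\le\bigl(4+2\cdot4\cdot3+O(\theta)\bigr)F_k(P).$$
The choice of $p$ and the probability bound are unchanged. ∎

## Concluding Remarks

The gap between $4+\varepsilon$ and $8+\varepsilon$ arises entirely from the final projection. We do not know whether proper centers can achieve the smaller ratio with the same resources. We also do not know whether the dependence on $\log U$ can be removed from (a) and (b) against an adaptive adversary. The dependence on $\varepsilon$ is large and has not been optimized. We have not treated $k$-means.

## References

* [ADK09] A. Aggarwal, A. Deshpande, R. Kannan. Adaptive sampling for $k$-means clustering. APPROX 2009.
* [AGK+04] V. Arya, N. Garg, R. Khandekar, A. Meyerson, K. Munagala, V. Pandit. Local search heuristics for $k$-median and facility location problems. SIAM J. Comput., 2004.
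* [BCF25] S. Bhattacharya, M. Costa, E. Farokhnejad. Fully dynamic $k$-median with near-optimal update time and recourse. STOC 2025. arXiv:2411.03121.
* [BCGLP24] S. Bhattacharya, M. Costa, N. Garg, S. Lattanzi, N. Parotsidis. Fully dynamic $k$-clustering with fast update time and small recourse. FOCS 2024. arXiv:2408.01325.
* [BCLP23a] S. Bhattacharya, M. Costa, S. Lattanzi, N. Parotsidis. Fully dynamic $k$-clustering in $\tilde O(k)$ update time. NeurIPS 2023. arXiv:2310.17420.
* [BCLP23b] L. Beretta, V. Cohen-Addad, S. Lattanzi, N. Parotsidis. Multi-swap $k$-means++. NeurIPS 2023.
* [BEF+23] M. Bateni, H. Esfandiari, H. Fichtenberger, M. Henzinger, R. Jayaram, V. Mirrokni, A. Wiese. Optimal fully dynamic $k$-center clustering for adaptive and oblivious adversaries. SODA 2023.
* [CCC06] L. Cai, S. M. Chan, S. O. Chan. Random separation: a new method for solving fixed-cardinality optimization problems. IWPEC 2006.
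* [CGLSS25] V. Cohen-Addad, F. Grandoni, E. Lee, C. Schwiegelshohn, O. Svensson. A $(2+\varepsilon)$-approximation algorithm for metric $k$-median. arXiv:2503.10972.
* [Che09] K. Chen. On coresets for $k$-median and $k$-means clustering in metric and Euclidean spaces and their applications. SIAM J. Comput., 2009.
* [DHS24] M. Dupré la Tour, M. Henzinger, D. Saulpic. Fully dynamic $k$-means coreset in near-optimal update time. ESA 2024.
* [Fan26] C. Fan. Dynamic $k$-median with worst-case update time and recourse. arXiv:2611.17296.
* [FLNS21] H. Fichtenberger, S. Lattanzi, A. Norouzi-Fard, O. Svensson. Consistent $k$-clustering for general metrics. SODA 2021. arXiv:2011.06888.
* [GS26] M. Grilnberger, A. Skarlatos. Adaptive fully dynamic $k$-center clustering with (near-)optimal worst-case guarantees. arXiv:2604.01726.
* [GT08] A. Gupta, K. Tangwongsan. Simpler analyses of local search algorithms for facility location. arXiv:0809.2554.
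* [HK20] M. Henzinger, S. Kale. Fully-dynamic coresets. ESA 2020. arXiv:2004.14891.
* [LS19] S. Lattanzi, C. Sohler. A better $k$-means++ algorithm via local search. ICML 2019.
* [MP04] R. Mettu, C. G. Plaxton. Optimal time bounds for approximate clustering. Machine Learning, 2004.
* [OAI26] OpenAI. The approximation threshold for metric $k$-median. Preprint, github.com/openai/math, 2026.
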